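# The Limits of Reweighting in Randomly Aggregated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ noisy equations $y=X\theta^*+\omega$ in $D$ unknowns, with $X$ and $\omega$ Gaussian. The RAWLS estimator of Lindenbaum and Steinerberger solves subsets of $n=cD$ equations by minimum-norm least squares and averages the solutions with equal weights. How much is gained by choosing the subsets and their weights after looking at $X$? For $n\le 0.9\min(N,D)$, we treat all nonnegative weights that sum to one and depend on $X$ but not on $y$. As $D\to\infty$, no such weights lower the variance to leading order. The same holds for the mean squared bias when $N=o(D^2/\log D)$. If $c$ is bounded away from zero, this range is sharp and we determine the gain beyond it: the best weights multiply the mean squared bias by
$$\Big(1-\sqrt{N/N_*}\Big)_+^2+o(1),\qquad N_*=\frac{1-c}{4c}\cdot\frac{D^2}{\log D},$$
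at no leading-order cost in variance.

## 1. Introduction

Averaging over subsamples is a common way to stabilize least squares. Lindenbaum and Steinerberger [1, 2] used it to estimate a sparse vector $\theta^*\in\{-1,0,1\}^D$. Their method, RAWLS, averages the minimum-norm solutions of many random subsystems of $n$ equations. For $n<0.9D$ and unit noise, they bound the contribution of the noise to a large average by a multiple of $n/\sqrt{ND}+n/D$. They ask whether one can do better by choosing the subsets well, by giving each subset a reliability weight, or by adapting the subspaces to $X$ [1, §2.2–2.3]. LeJeune, Javadi and Baraniuk raise a similar question about weights [3, §5.3].

Equal weights are well understood when $n$, $N$ and $D$ are proportional. The limiting risk is known [4, 6], and the ensemble with the best subset size matches optimally tuned ridge regression [3, 4, 5]. Ridge regression is the best linear estimator of an isotropic signal. In that regime, these results therefore already show that equal weights minimize one particular combination of bias and variance.

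Weights that depend on $X$ appear in volume sampling [7] and in the choice of sampling probabilities for projection methods [8]. For $n=1$, removing the bias means scaling the rows of $X$ to a tight frame [9]. This is related to ellipsoid fitting, where the critical number of points is of order $D^2$ [10, 11]. We know of no earlier result on the best weights over all $\binom Nn$ overlapping subsystems when $n$ is a fixed fraction of $D$.

We prove separate, non-asymptotic lower bounds on the bias and variance of every convex weighting that depends only on $X$. For $n$ proportional to $D$, we then find the optimal bias for every $N$ and construct weights that attain it. Section 2 states the results, Section 3 describes the weights, and Section 4 contains the proofs.

## 2. The Idea and the Main Results

### 2.1. The Idea

Let $X\in\mathbb R^{N\times D}$ have independent $\mathcal N(0,1)$ entries and rows $g_a$. Let $\omega\sim\mathcal N(0,\sigma^2I)$ be independent of $X$. Throughout,
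$$1\le n\le 0.9\min(N,D),\qquad c=\frac nD,\qquad p=\frac nN,\qquad r=\frac{D}{N(1-pc)}\asymp\frac DN .$$
For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product.

For a set $A$ of $n$ equations, let $\widehat\theta_A=X_A^+y_A$ and let $\pi_A$ be the projection onto the span of its rows. A *weighting* $w$ is a probability vector $(w_A)_{|A|=n}$ that is a measurable function of $X$. Its estimator, rescaled as in [1], is
$$\widehat\theta_w=\frac1c\sum_Aw_A\widehat\theta_A=\theta^*+T_w\theta^*+V_w\omega .$$
Here $T_w=\sum_A w_AT_A$ and $V_w=\sum_A w_AV_A$, where $T_A=\pi_A/c-I$ and $V_A\omega=X_A^+\omega_A/c$.

If $\theta^*$ is uniform among the $k$-sparse ternary vectors, independently of $X$ and $\omega$, then
$$\mathbb E|\widehat\theta_w-\theta^*|^2=k\,\mathcal B(w)+\sigma^2\,\mathcal V(w),\qquad \mathcal B(w)=\frac{\mathbb E\|T_w\|^2}{D},\qquad \mathcal V(w)=\mathbb E\|V_w\|^2 .$$
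We call $\mathcal B$ the mean squared bias and $\mathcal V$ the variance. Lower bounds on this average risk also bound the worst-case risk.

Let $w_0$ give equal weight to all subsets, and write $\overline T=T_{w_0}$. Reweighting can shorten $\overline T$ only if some $T_A$ is poorly aligned with it. We show that every subset has nearly the same alignment: $\langle T_A,\overline T\rangle$ is of order $D^2/N$, and its largest fluctuation over all subsets is $O(D\sqrt{\log(eN/n)/N})$. These two scales meet at $N\asymp D^2/\log D$.

### 2.2. The Results

**Theorem 1.** *Let $D\ge20$ and $1\le n\le0.9\min(N,D)$. Equal weights satisfy*
$$\mathcal B(w_0)=(1+O(1/D))(1-c)^2r,\qquad \mathcal V(w_0)=(1+O(1/D))\,r .$$
*With an absolute constant $C$, every weighting satisfies*
$$\mathcal B(w)\ge\Big(1-C\,\frac{\sqrt{N\log(eN/n)}}{D}\Big)(1-c)^2r,\qquad \mathcal V(w)\ge\Big(1-\frac C{\sqrt D}\Big)r .$$

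**Theorem 2.** *Fix $c_0>0$ and put $N_*=(1-c)D^2/(4c\log D)$. As $D\to\infty$, uniformly over $c_0D\le n\le0.9\min(N,D)$,*
$$\inf_w\frac{\mathcal B(w)}{\mathcal B(w_0)}=\Big(1-\sqrt{N/N_*}\Big)_+^2+o(1).$$
*This value is attained, up to $o(1)$, by weightings that also satisfy $\mathcal V(w)=(1+o(1))\mathcal V(w_0)$.*

We note four consequences.

1. The error bounded in [1] is $\sum_Aw_A(\widehat\theta_A-\pi_A\theta^*)$ with $\sigma=1$. Its mean square is at least $(1-C/\sqrt D)\,n^2/(ND-n^2)$ for every weighting, and equal weights attain this to leading order. No weighting improves the term $n/\sqrt{ND}$ in mean square.

2. Theorem 1 covers deterministic designs, subsets selected from $X$, and weights based on leverage, volume or condition number. By convexity it also covers randomized choices. For $N\le D$, none of these gains more than a fraction $O(\sqrt{\log D/D})$ of the risk, at any noise level. RAWLS with $m$ independent random subsets is within a factor $1+O(N/(mn))$ of $w_0$, so it is asymptotically optimal there once $m\gg N/n$.

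3. The factor $1/c$ does not affect the comparison. Since $T_w$ is traceless, the risk of $\lambda\widehat\theta_w$ for a fixed scalar $\lambda$ is $k(1-\lambda)^2+\lambda^2(k\mathcal B+\sigma^2\mathcal V)$.

4. For the choice $n=0.6D$ that [1] recommends when $N\ge D$, the threshold is $N_*=D^2/(6\log D)$. From there on, weights remove all but a vanishing fraction of the bias.

### 2.3. Open Problems

Theorem 2 makes the bias negligible for $N\ge N_*$, but does not make it zero. Can one achieve $T_w=0$ with high probability when $N\ge(1+\delta)N_*$? Our construction sums over exponentially many subsets, and we do not know how much of its gain is available in polynomial time.

The lower bounds do not cover negative weights, weights that depend on $y$, or subspaces that are not spanned by rows. They concern the linear estimator and make no claim about the peeling algorithm of [1].

## 3. Reweighting RAWLS

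### 3.1. The Idea

Put $u_a=g_a/|g_a|$ and $Z_a=Du_au_a^T-I$. For $N\gg D$, the bias of equal weights comes from single rows:
$$\overline T\approx\frac{1-c}N\sum_aZ_a .$$
The $Z_a$ are nearly orthogonal when $N\ll D^2$, so favouring some rows over others achieves little. A gain has to come from the interactions between rows, which are measured by
$$\pi_A-(1-c)X_A^TX_A/D .$$

For $N$ of order $N_*$ there are $D^{(1+o(1))n}$ subsets. Selecting among them can move the mean of $T_A$ a distance $2\sqrt{c(1-c)\log D}$ in the direction of $-\overline T$. The length of $\overline T$ is about $(1-c)D/\sqrt N$, and the two lengths agree at $N=N_*$.

### 3.2. The Weights

Fix an integer $K\ge2$ and a number $0<t<\min(1,\sqrt{N/N_*})$.

1. Form $K$ disjoint groups of $M=\lfloor N/K\rfloor$ equations.
2. For group $j$, set $H_j=-\frac{t}{2cKM}\sum_aZ_a$, summing over the other groups.
3. Give each $n$-subset $A$ of group $j$ a weight proportional to
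$$\exp\big(\langle H_j,\;D\pi_A-(1-c)X_A^TX_A\rangle\big).$$
Discard the subsets whose matrix lies outside the set $\mathcal G$ of Lemma 4.
4. Normalize each group to total weight $1/K$.

The groups make $H_j$ independent of the rows that it reweights. Section 4.4 specifies what to do in the unlikely event that the procedure fails.

## 4. Proofs of the Theorems

### 4.1. Setup

We write $\operatorname{avg}_A$ for the uniform average over $n$-subsets. The notation $\widetilde O$ hides powers of $\log D$. We use three standard facts.

* A $1$-Lipschitz function deviates from its mean by $\tau$ with probability at most $2e^{-\tau^2/C}$ under any density $e^{-U}$ with $\nabla^2U\succeq I/2$. Such a density has Poincaré constant at most $2$. On $SO(D)$ and on products of unit spheres in $\mathbb R^D$, the deviation bound is $2e^{-D\tau^2/C}$ [14].
* Let $Y$ be an $n\times D$ standard Gaussian matrix with $n\le0.9D$. Its singular values lie in $[0.04\sqrt D,2\sqrt D]$ with probability $1-e^{-\Omega(D)}$ [15]. Each fixed moment of $\sqrt D\|Y^+\|_{\rm op}$ is bounded for large $D$ [16].
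* For the same matrix, $\mathbb E\|Y^+\|^2=n/(D-n-1)$ and $\mathbb E\|YY^T\|^2=nD(n+D+1)$.

Let $P$ be the projection onto the row space of $Y$. For a set $S$ of $s$ rows, let $(Y^+)_S$ denote the corresponding columns of $Y^+$. Then
$$\mathbb E[P\mid Y_S]=\pi_S+\frac{n-s}{D-s}(I-\pi_S),\qquad \mathbb E[(Y^+)_S\mid Y_S]=Y_S^+ .\tag{1}$$
The first identity follows from rotation invariance. For the second, note that $\pi_S(Y^+)_S=Y_S^+$. Applying the reflection $2\pi_S-I$ to all rows preserves $Y_S$, $P$ and the conditional law, and it changes the sign of $(I-\pi_S)Y^+$.

### 4.2. Equal Weights

In this subsection $s=|A\cap B|$ for independent uniform $n$-subsets $A,B$. Its mean is $pn$ and its variance is at most $pn$. Taylor's formula gives
$$\mathbb E\frac s{D-s}=(1+O(1/D))\,c^2r,\qquad \mathbb E\frac{N-2n+s}{D-s}=(1+O(1/D))\frac{N(1-p)^2}{D(1-pc)} .\tag{2}$$

**Lemma 1.** *Put $L=\log(eN/n)$ and $\beta=D(1-c)^2c^{-2}\,\mathbb E\frac s{D-s}$. Then $\mathbb E\|\overline T\|^2=\beta$ and*
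$$\mathbb E\max_A|\langle T_A,\overline T\rangle-\beta|\le CD\sqrt{L/N}.$$

The reason is that the conditional mean of $\langle T_A,\overline T\rangle$ does not depend on the rows in $A$, however unusual they are.

*Proof.* Fix $A$ and condition on $X_A$. For another subset $B$, put $S=A\cap B$. Since $T_A$ is traceless and $\langle T_A,\pi_S\rangle=s(1/c-1)$, identity (1) gives
$$\mathbb E[\langle T_A,T_B\rangle\mid X_A]=\frac{D(1-c)^2}{c^2}\,\frac s{D-s}.$$
Averaging proves the first claim.

The centred inner product is $\xi_B=\langle\Theta,\pi_B-\pi_S\rangle$, where $\Theta$ is the traceless part of the restriction of $T_A/c$ to $\ker\pi_S$. We have $\|\Theta\|^2\le n/c^4$ and $\|\Theta\|_{\rm op}\le c^{-2}$.

Realize $\pi_B-\pi_S$ as the projection onto the columns of a $(D-s)\times(n-s)$ Gaussian matrix $G$. Given this projection, $GG^T$ has mean $(D-s)(\pi_B-\pi_S)$. A standard Gaussian vector $g$ satisfies $\mathbb Ee^{g^T\Xi g}\le e^{2\|\Xi\|^2}$ whenever $\Xi$ is symmetric and traceless with $\|\Xi\|_{\rm op}\le1/4$. Jensen's inequality therefore yields
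$$\log\mathbb Ee^{\lambda\xi_B}\le200\lambda^2/c^2\qquad\text{for }|\lambda|\le c^2D/40 .$$

Finner's inequality [17] states that $\mathbb E\prod_Bf_B^{t_B}\le\prod_B(\mathbb Ef_B)^{t_B}$ if each $f_B\ge0$ depends only on the independent variables indexed by $B$, and $t_B\ge0$ with $\sum_{B\ni a}t_B\le1$ for every $a$. Take $f_B=e^{\lambda p\xi_B}$ and $t_B=1/(p\binom Nn)$. This gives
$$\log\mathbb E\exp\big(\lambda(\langle T_A,\overline T\rangle-\beta)\big)\le200p\lambda^2/c^2\qquad\text{for }|\lambda|\le cN/40 .$$
There are at most $e^{nL}$ subsets, so the expected maximum is at most $(nL+\log2)/\lambda+200p\lambda/c^2$. Choose $\lambda=c\sqrt{NL}/40$, which is allowed because $L\le N$. ∎

*Proof of Theorem 1.* Lemma 1 and (2) give $\mathcal B(w_0)$. Only the columns in $A\cap B$ contribute to $\langle V_A,V_B\rangle$. By (1) and conditional independence, its mean is $s/(c^2(D-s-1))$. This gives $\mathcal V(w_0)$.

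Every weighting satisfies $\mathbb E\langle T_w,\overline T\rangle\ge\beta-CD\sqrt{L/N}$. Since $\beta\asymp D^2/N$, the Cauchy–Schwarz inequality proves the bound on $\mathcal B(w)$.

For the variance we test against $\Lambda=(I-\operatorname{avg}_B\pi_B)X^T$. Since $V_AX=I+T_A$,
$$\langle\Lambda,V_A\rangle=(1-c)D-c\langle\overline T,T_A\rangle .$$
Lemma 1, (2) and the inequality $n\sqrt{L/N}\le\sqrt n$ give
$$\mathbb E\langle\Lambda,V_w\rangle\ge\frac{D(1-c)(1-p)}{1-pc}-C\sqrt D .$$

Next, $\|\Lambda\|^2=\operatorname{avg}_{A,B}\sum_ag_a^T(I-\pi_A)(I-\pi_B)g_a$. The terms with $a\in A\cup B$ vanish. By (1), each of the other $N-2n+s$ terms has mean $(D-n)^2/(D-s)$. Hence
$$\mathbb E\|\Lambda\|^2=(1+O(1/D))\frac{ND(1-c)^2(1-p)^2}{1-pc}.$$
The Cauchy–Schwarz inequality now gives $\mathcal V(w)\ge(1-C/\sqrt D)r$. ∎

### 4.3. A Single Tilted Subset

From now on $c\ge c_0$, $D$ is large, and constants may depend on $c_0$. Put $v=c^2(1-c)$ and $\varepsilon=\sqrt{\log D/D}$.

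Call $Y\in\mathbb R^{n\times D}$ *regular* if its singular values lie in $(0.03\sqrt D,3\sqrt D)$. Fix $\chi\in C_c^\infty(0,\infty)$ with values in $[0,1]$ and equal to $1$ on $[0.03^2,9]$. Define
$$R(Y)=\varphi(Y^TY/D),\qquad\varphi(x)=\chi(x)\big(1-(1-c)x\big).$$
For regular $Y$ we have $P=\chi(Y^TY/D)$ and $R=P-(1-c)Y^TY/D$.

Call a symmetric traceless matrix $H$ *admissible* if $\|H\|_{\rm op}\le C_1\varepsilon$. Here $C_1$ is any fixed constant, on which later constants may depend. In particular $\|H\|^2\le C_1^2\log D$. Let $\gamma$ be the standard Gaussian law of $Y$, and set
$$F(Y)=D\langle H,R(Y)\rangle,\qquad W=\frac{e^F}{\mathbb E_\gamma e^F},\qquad d\nu=W\,d\gamma,\qquad W_S=\mathbb E_\gamma[W\mid Y_S].$$
All estimates below are uniform in admissible $H$.

**Derivatives.** Let $\psi(x)=\varphi(x^2)$ and $\widehat Y=D^{-1/2}\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Then $R$ is a diagonal block of $\psi(\widehat Y)$. Write $\psi$ as a Fourier integral and differentiate $e^{i\tau\widehat Y}$ by Duhamel's formula. For Schatten norms with conjugate exponents $q,q'$, this gives
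$$\|dR[\Delta]\|_q\le CD^{-1/2}\|\Delta\|_q,\qquad\|d^2R[\Delta,\Delta']\|_1\le CD^{-1}\|\Delta\|_q\|\Delta'\|_{q'} .\tag{3}$$
The same bounds hold with $\chi$ in place of $\varphi$.

It follows that $\|\nabla F\|_{\rm op}\le C\sqrt{\log D}$, and that $\nabla F$ is $C\varepsilon$-Lipschitz in both the Frobenius and the operator norm. Thus $\nu$ and its conditional laws satisfy the convexity condition of §4.1.

**A coupling.** For every value of $Y_S$, one can couple $Y\sim\nu(\cdot\mid Y_S)$ and $Y'\sim\gamma(\cdot\mid Y_S)$ so that
$$\|Y-Y'\|_{\rm op}\le C\sqrt{\log D}\quad\text{almost surely.}\tag{4}$$
This is the argument of Khudiakova, Maas and Pedrotti [12], applied in the operator norm. Run the two Langevin diffusions on the rows outside $S$, with the same starting point and Brownian motion. Their difference at time $\tau$ is $\int_0^\tau e^{-(\tau-z)}\nabla_{S^c}F(Y_z)\,dz$, which obeys (4). A subsequential weak limit as $\tau\to\infty$ is the required coupling.

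In particular, $Y\sim\nu$ is regular with probability $1-e^{-\Omega(D)}$.

**Lemma 2.** *(a) Both $\log\mathbb E_\gamma e^F$ and $\mathrm{KL}(\nu\|\gamma)$ equal $vD\|H\|^2+\widetilde O(\sqrt D)$.*

*(b) If $s=|S|\le\log^2D$, then, with errors measured in $L^4(\gamma)$,*
$$\mathbb E_\nu[P\mid Y_S]=\mathbb E_\gamma[P\mid Y_S]+2vH+\widetilde O(D^{-1/2}),$$
$$\mathbb E_\nu[(Y^+)_S\mathbf 1_{\rm regular}\mid Y_S]=Y_S^T/D+\widetilde O(1/D).$$

Part (b) says that the tilt moves the mean projection by $2vH$, even when a few rows are prescribed.

*Proof.* Put $Q=I-\pi_S$. Let $J$ run over an orthonormal basis of the antisymmetric matrices with $J=QJQ$. For symmetric $\Theta=Q\Theta Q$, direct calculation gives $\sum_JJ^2=-\frac{D-s-1}2Q$ and $\sum_JJ\Theta J=\frac12(\Theta-(\operatorname{tr}\Theta)Q)$. Hence
$$\sum_J[J,[J,\Theta]]=-(D-s)\Theta+(\operatorname{tr}\Theta)Q .$$

Take $\Theta=P-\pi_S$, or take $\Theta=R$ with $S=\emptyset$. Rotating the rows by $e^{\tau J}$ preserves $\gamma(\cdot\mid Y_S)$. At $\tau=0$, the derivative of $\Theta$ is $[J,\Theta]$ and that of $F$ is $-D\langle J,[R,H]\rangle$. Differentiate $\mathbb E_\gamma[[J,\Theta]e^F\mid Y_S]$ along this rotation and sum over $J$. The result is
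$$\mathbb E_\nu\Big[\Theta-\frac{\operatorname{tr}\Theta}{D-s}Q\,\Big|\,Y_S\Big]=\frac D{D-s}\,\mathbb E_\nu\big[\,[\Theta,Q[R,H]Q]\,\big|\,Y_S\big].\tag{5}$$

On the right, $P-\pi_S$ may be replaced by $P$. So let $\Theta\in\{P,R\}$. We make three changes to the double commutator.

* Remove both factors $Q$. This costs $C\sqrt s\,\varepsilon$, since $I-Q$ has rank $s$.
* Replace $Y$ by the matrix $Y'$ of (4). If both are regular, (3) shows that $P$ and $R$ change by $C\varepsilon$ in operator norm. The cost is $C\varepsilon\|H\|$.
* Resample the rows of $Y'$ in $S$. If both matrices are regular, $P$ and $R$ change by matrices of rank at most $4s$ and bounded operator norm. The cost is $C\sqrt s\,\varepsilon$.

The double commutator always has norm at most $C\|H\|$, so irregular matrices contribute $e^{-\Omega(D)}$ in $L^4(\gamma)$. The right side of (5) is therefore $\mathbb E_\gamma[\Theta,[R,H]]+\widetilde O(D^{-1/2})$.

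In a common eigenbasis of $\Theta$ and $R$, the map $H\mapsto[\Theta,[R,H]]$ multiplies $H_{ij}$ by $(\Theta_{ii}-\Theta_{jj})(R_{ii}-R_{jj})$. Its Gaussian expectation is self-adjoint and commutes with orthogonal conjugation. It thus acts as a scalar on the irreducible space of symmetric traceless matrices. Taking traces, this scalar is
$$\frac{2\,\mathbb E_\gamma[D\operatorname{tr}(\Theta R)-\operatorname{tr}\Theta\operatorname{tr}R]}{(D-1)(D+2)} .$$
We have $\operatorname{tr}P=cD$ and $PR=R$. The Wishart moments give $\operatorname{tr}R=c^2D+O(1)$ in $L^2$, and $\mathbb E\operatorname{tr}R^2=(c^3+c^2(1-c)^2)D+O(1)$. For both choices of $\Theta$ the scalar is $2v+O(1/D)$.

The choice $\Theta=P$ proves the first claim of (b). The choice $\Theta=R$ gives $\mathbb E_\nu F=2vD\|H\|^2+\widetilde O(\sqrt D)$. Applying the estimate for the mean of $R$ to $\tau H$ and integrating over $\tau\in[0,1]$ gives $\log\mathbb E_\gamma e^F$. Subtracting gives the relative entropy, and (a) follows.

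Finally, regular matrices coupled by (4) satisfy $\|Y^+-Y'^+\|_{\rm op}\le C\sqrt{\log D}/D$. By (1), the second conditional mean in (b) is $Y_S^++\widetilde O(1/D)$. The difference $Y_S^+-Y_S^T/D=Y_S^+(I-Y_SY_S^T/D)$ is also $\widetilde O(1/D)$ in $L^4$. ∎

**Lemma 3.** *For every set $S$ of $s$ rows,*
$$\log\mathbb E_\gamma W_S^4\le C\,s(s+\log D)\frac{\log D}D .$$

Thus a few rows carry almost no information about the tilt. This is the purpose of subtracting $(1-c)Y^TY/D$ from $P$.

*Proof.* Assume $s\ge1$. For regular $Y$,
$$\nabla F=2D(Y^+)^TH(I-P)-2(1-c)YH .$$
Fix a row $g=g_a$ and put $u=g/|g|$. Use (1) and the reflection from its proof, which preserves $P$. Up to an error $e^{-\Omega(D)}$ in $L^2$,
$$\mathbb E_\gamma[\nabla_aF\mid g]=2(1-c)\Big(\frac{D^2}{(D-1)|g|^2}(I-uu^T)-I\Big)Hg .$$
The fraction is $1+O(D^{-1/2})$ in $L^4$. Since $H$ is traceless, $\mathbb E(u^THu)^2\le2\|H\|^2/D^2$. The displayed vector therefore has mean square at most $C\log D/D$.

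Given $g$, the vector $\nabla_aF$ is a symmetric function of $n-1$ independent rows. By the Hoeffding decomposition [18], conditioning on $s-1$ of them retains at most a fraction $(s-1)/(n-1)$ of its variance. As $|\nabla_aF|^2\le C\log D$, summing over $a\in S$ gives
$$\mathbb E_\gamma\big\|\mathbb E_\gamma[\nabla_SF\mid Y_S]\big\|^2\le Cs^2\log D/D .$$

Let $\ell=\log W_S$, so that $\nabla\ell=\mathbb E_\nu[\nabla_SF\mid Y_S]$. By (4) and the operator-norm Lipschitz bound on $\nabla F$, this differs from $\mathbb E_\gamma[\nabla_SF\mid Y_S]$ by at most $C\varepsilon\sqrt{s\log D}$ in Frobenius norm. Hence
$$\mathbb E_\gamma\|\nabla\ell\|^2\le Cs(s+\log D)\log D/D .$$

Moreover, $\nabla^2\ell=\mathbb E_\nu[\nabla_S^2F\mid Y_S]+\operatorname{Cov}_\nu(\nabla_SF\mid Y_S)$. The Poincaré inequality bounds the covariance by $C\varepsilon^2$, so $\|\nabla\ell\|$ is $C\varepsilon$-Lipschitz.

The Maurey–Pisier inequality [19] states that $\mathbb E_\gamma e^{f-\mathbb Ef}\le\mathbb E_\gamma e^{\pi^2\|\nabla f\|^2/8}$. Since $\mathbb E_\gamma\ell\le0$, this and Gaussian concentration give
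$$\mathbb E_\gamma e^{4\ell}\le\mathbb E_\gamma e^{2\pi^2\|\nabla\ell\|^2}\le\exp\big(C\,\mathbb E_\gamma\|\nabla\ell\|^2+C\varepsilon^2\big).\qquad∎$$

### 4.4. Multiple Tilted Subsets

**Lemma 4.** *Let $X$ be Gaussian with $M\asymp D^2/\log D$ rows. Fix $\delta\in(0,1)$, and let $H$ be deterministic and admissible with $v\|H\|^2\le(1-\delta)c\log D$. There is a set $\mathcal G$ of regular matrices, invariant under row permutations, such that $\widetilde W=W\mathbf 1_{\mathcal G}$ satisfies*
$$\operatorname{avg}_A\widetilde W(X_A)=1+o(1),$$
$$\operatorname{avg}_A\widetilde W(X_A)T_A=\frac{1-c}M\sum_{a=1}^MZ_a+2c(1-c)H+o(1),$$
$$\operatorname{avg}_A\widetilde W(X_A)V_A=X^T/M+o(D^{-1/2}).$$
*The errors are in $L^2$ and are uniform in $H$.*

By Lemma 2(a), the hypothesis makes the relative entropy of the tilt smaller than the logarithm of the number of subsets. The proof is a truncated second moment computation, of the kind familiar from the random energy model [13].

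*Proof.* Fix a small $\eta>0$. Let $\mathcal G$ consist of the regular $Y$ for which
$$\log W_S\le(1-\delta/2)|S|\log D\qquad\text{whenever }|S|\ge\eta n .$$

By the chain rule and exchangeability, the relative entropy of the first $s$ rows is convex in $s$. Thus
$$\mathbb E_\nu\log W_S\le\frac sn\mathrm{KL}(\nu\|\gamma)\le(1-\delta+o(1))s\log D .$$
The function $\log W_S$ is $C\sqrt{D\log D}$-Lipschitz. Each of the at most $2^n$ conditions therefore fails with $\nu$-probability $e^{-\Omega(D\log D)}$. Hence $\nu(\mathcal G^c)=e^{-\Omega(D)}$.

Write $T=P/c-I$ and consider the kernels
$$\Delta_0=\widetilde W-1,\qquad\Delta_1=\widetilde WT-\frac{1-c}n\sum_{a=1}^nZ_a-2c(1-c)H,\qquad\Delta_2=\sqrt D\Big(\frac{\widetilde WY^+}c-\frac{Y^T}n\Big).$$
We must show that each $\operatorname{avg}_A\Delta_i(X_A)$ tends to zero in $L^2$, where the columns of $\Delta_2(X_A)$ are placed in the positions $A$. Conditional independence given $X_{A\cap B}$ yields
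$$\mathbb E\|\operatorname{avg}_A\Delta_i(X_A)\|^2=\sum_s\mathbb P(|A\cap B|=s)\,\rho_i(s),\qquad\rho_i(s)=\mathbb E_\gamma\big\|\mathbb E_\gamma[\Delta_i\mid Y_S]\big\|^2 .\tag{6}$$
In $\rho_2$, only the columns in $S$ are kept.

*Small overlaps.* Let $s\le\log^2D$. Lemma 3 gives $\|W_S\|_{L^4}\le2$ and $\|W_S-1\|_{L^2}=\widetilde O(D^{-1/2})$.

For any $f$ we have $\mathbb E_\gamma[\widetilde Wf\mid Y_S]=W_S\,\mathbb E_\nu[f\mathbf 1_{\mathcal G}\mid Y_S]$. If $\|f\|\le C\sqrt D$, removing the indicator costs $e^{-\Omega(D)}$ in $L^2$, because
$$\mathbb E_\gamma\big[W_S^2\,\nu(\mathcal G^c\mid Y_S)^2\big]\le\big(\mathbb E_\gamma W_S^3\big)^{1/2}\nu(\mathcal G^c)^{1/2}.$$
Taking $f=1$ gives $\rho_0(s)=\widetilde O(1/D)$.

Next take $f=T$. Lemma 2(b) and Hölder's inequality give, in $L^2$,
$$W_S\,\mathbb E_\nu[T\mid Y_S]=W_S\big(\mathbb E_\gamma[T\mid Y_S]+2c(1-c)H\big)+\widetilde O(D^{-1/2}).$$
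By (1),
$$\mathbb E_\gamma[T\mid Y_S]=\frac{1-c}c\,\frac D{D-s}\Big(\pi_S-\frac sDI\Big).$$
The matrix multiplying $W_S$ on the right thus has norm $\widetilde O(1)$ everywhere, so $W_S$ can be replaced by $1$. On the other hand,
$$\mathbb E_\gamma\Big[\frac{1-c}n\sum_aZ_a\,\Big|\,Y_S\Big]=\frac{1-c}c\Big(\sum_{a\in S}u_au_a^T-\frac sDI\Big).$$
Since $\mathbb E\|\pi_S-\sum_{a\in S}u_au_a^T\|^2=s(s-1)/D$, we obtain $\rho_1(s)=\widetilde O(1/D)$.

Finally take $f=\sqrt D(Y^+)_S\mathbf 1_{\rm regular}/c$. Its norm is at most $C\sqrt s$, so $W_S$ can again be replaced by $1$. Lemma 2(b) gives $\rho_2(s)=\widetilde O(1/D)$.

*Large overlaps.* Put $\widetilde W_S=\mathbb E_\gamma[\widetilde W\mid Y_S]\le W_S$. For every $s\ge1$,
$$\rho_i(s)\le CD\big(1+\mathbb E_\gamma\widetilde W_S^2\big),\qquad\mathbb P(|A\cap B|=s)\le\binom ns\Big(\frac nM\Big)^s\le\Big(\frac{C\log D}s\Big)^s .$$
There are three ranges.

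* If $\log^2D<s\le\sqrt D$, Lemma 3 gives $\mathbb E\widetilde W_S^2\le e^{o(s)}$. The overlap probability is at most $(C/\log D)^s$.
* If $\sqrt D<s<\eta n$, Lemma 3 gives $\mathbb E\widetilde W_S^2\le D^{s/4}$, provided $\eta$ is small enough. The overlap probability is at most $D^{-(1/2-o(1))s}$.
* If $s\ge\eta n$, the definition of $\mathcal G$ gives $\widetilde W_S\le D^{(1-\delta/2)s}$. Since $\mathbb E\widetilde W_S\le1$, this also bounds $\mathbb E\widetilde W_S^2$. The overlap probability is at most $D^{-(1-o(1))s}$.

In each range the term in (6) is at most $CDe^{-s}$. These terms sum to $o(1)$. ∎

*Proof of the upper bound in Theorem 2.* Passing to subsequences, assume $N/N_*\to\alpha\in[0,\infty]$. If $\alpha=0$, Theorem 1 proves all of Theorem 2.

Let $0<\alpha<\infty$, so that $r=(1+o(1))D/N$. We have $\|Z_a\|^2=D(D-1)$, and $\mathbb E\langle Z_a,\Theta\rangle^2\le2\|\Theta\|^2$ for fixed $\Theta$. The terms $\langle Z_a,Z_b\rangle$ with $a<b$ are centred and uncorrelated. For any fixed set of $N'\asymp N$ rows, Chebyshev's inequality and the sample covariance bound [15] give, with probability $1-o(1)$,
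$$\Big\|\sum_aZ_a\Big\|=(1+o(1))D\sqrt{N'},\qquad\Big\|\sum_aZ_a\Big\|_{\rm op}\le C\sqrt{N'D}.\tag{7}$$

Use the weights of §3.2 with fixed $K$ and fixed $t<\min(1,\sqrt\alpha)$. By (7), with probability $1-o(1)$ each $H_j$ is admissible and
$$v\|H_j\|^2\le(t^2/\alpha+o(1))\,c\log D .$$
Apply Lemma 4 to each group, conditionally on the others. With probability $1-o(1)$,
$$T_w=\Big(1-t+\frac tK\Big)\frac{1-c}{KM}\sum_aZ_a+o\Big(\frac D{\sqrt N}\Big),\qquad\|V_w\|^2=(1+o(1))\frac DN,$$
where the sum runs over all groups and obeys (7).

The exceptional event is determined by $X$. On it, use equal weights on $\lfloor N/n\rfloor$ fixed disjoint subsets instead. By independence, this choice has $\mathbb E\|T_w\|^4\le C(D^2/N)^2$ and $\mathbb E\|V_w\|^4\le C(D/N)^2$. The exceptional event is therefore negligible, by the Cauchy–Schwarz inequality. We obtain
$$\mathcal B(w)\le\big((1-t+t/K)^2+o(1)\big)\mathcal B(w_0),\qquad\mathcal V(w)=(1+o(1))r .$$
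Let $K\to\infty$ and $t\to\min(1,\sqrt\alpha)$ slowly.

If $\alpha=\infty$, split the rows into blocks of sizes $N_j\in[N_*,3N_*]$. By the previous case, the blocks have weightings with $\mathcal B=o(D/N_j)$ and $\mathcal V\le(1+o(1))D/N_j$, uniformly in $j$. Replace each weighting $w(X)$ by the average of $w(XO)$ over orthogonal $O$. By convexity this increases neither quantity, and it makes $\mathbb ET_w=0$.

Now combine the blocks with weights $N_j/N$. Their bias matrices are independent and centred, and their noise matrices occupy disjoint columns. Thus $\mathcal B=o(D/N)$ and $\mathcal V\le(1+o(1))D/N$. Theorem 1 supplies the matching lower bound on $\mathcal V$. ∎

### 4.5. The Matching Lower Bound

It remains to prove the lower bound when $N/N_*\to\alpha\in(0,1)$. Put
$$Z=\sum_{a=1}^NZ_a,\qquad\zeta_a=\frac{g_a^T(Z-Z_a)g_a}{D^2},\qquad\Gamma=\sum_{a=1}^N(1-\zeta_a)Z_a .$$

**Lemma 5.** *With probability $1-o(1)$,*
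$$\|\Gamma\|\le(1+o(1))D\sqrt N,\qquad\min_A\langle\Gamma,T_A\rangle\ge(1-\sqrt\alpha-o(1))(1-c)D^2 .$$

On this event, every choice of weights has $\|T_w\|\ge(1-\sqrt\alpha-o(1))(1-c)D/\sqrt N$. The lemma therefore completes the proof of Theorem 2.

The corrections $\zeta_a$ cancel the effect of selecting rows that are poorly aligned with $Z$. Similar corrections to a sum of rank-one matrices are used in ellipsoid fitting [10].

*Proof.* Write $Z_A=\sum_{a\in A}Z_a$ and $Z'=Z-Z_A$. Define
$$x_b=D^{-2}g_b^TZ_Ag_b\quad(b\notin A),\qquad\Psi_A=\sum_{b\notin A}(\zeta_b-x_b)Z_b .$$
Both $Z'$ and $\Psi_A$ depend only on the rows outside $A$. For $a\in A$ we have $\langle Z_a,T_A\rangle=D(1-c)/c$. This gives the identity
$$\langle\Gamma,T_A\rangle=(1-c)D^2+\frac1c\Big\langle Z',\pi_A-\frac{1-c}DX_A^TX_A\Big\rangle-e_1-e_2-e_3,\tag{8}$$
where
$$e_1=\frac{1-c}n\sum_{a\in A}g_a^T(Z_A-Z_a)g_a,\qquad e_2=\sum_{b\notin A}x_b\langle Z_b,T_A\rangle,\qquad e_3=\langle\Psi_A,T_A\rangle .$$
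There are at most $(eN/n)^n\le D^n$ subsets. Each estimate below holds for all of them simultaneously, with probability $1-o(1)$.

*Step 1: the whole matrix.* We have (7), and $|g_a|^2=(1+o(1))D$ for all $a$. Conditionally on the other rows, $\zeta_a$ is a centred Gaussian quadratic form. Hence $\max_a|\zeta_a|\le C\log D$ and
$$\mathbb E|\zeta|^2\le2N^2/D^2=O(N/\log D).$$

We use the matrix Chernoff bound [20]. Suppose that independent positive semidefinite $d\times d$ matrices have operator norm at most $b$, and that their expected sum has operator norm at most $\mu$. Then the operator norm of their sum exceeds $\tau\ge e\mu$ with probability at most $d(e\mu/\tau)^{\tau/b}$.

Apply this to the rank-one operators $\Theta\mapsto\langle Z_a,\Theta\rangle Z_a$, with $d=b=\mu=D^2$ and $\tau=D^2\log D/\sqrt{\log\log D}$. It gives
$$\Big\|\sum_az_aZ_a\Big\|^2\le o(D^2\log D)\,|z|^2\qquad\text{for all }z\in\mathbb R^N.\tag{9}$$
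Thus $\|\sum_a\zeta_aZ_a\|=o(D\sqrt N)$, which proves the bound on $\|\Gamma\|$.

*Step 2: the submatrices.* The Schatten $4$-norm of $X_A$ is $1$-Lipschitz, and its mean is of order $D^{3/4}$. Its deviations are at most $C\sqrt{D\log D}$ for all $A$. Therefore
$$\|X_AX_A^T\|^2=(1+o(1))\,nD(n+D),\qquad\|Z_A\|^2\le CD^3 .\tag{10}$$

Let $\sigma_i$ be the singular values of $X_A$. The function $\big(\sum_i\operatorname{dist}(\sigma_i,[0.04\sqrt D,2\sqrt D])^2\big)^{1/2}$ is $1$-Lipschitz with median zero. It too is at most $C\sqrt{D\log D}$ for all $A$. It follows that
$$\sum_{\sigma_i\notin(0.03\sqrt D,\,3\sqrt D)}(1+\sigma_i^2/D)\le C\log D .$$
Writing $\|\cdot\|_1$ for the nuclear norm, we deduce
$$\|Z_A\|_{\rm op}\le CD\log D,\qquad\Big\|\pi_A-\frac{1-c}DX_A^TX_A-R(X_A)\Big\|_1\le C\log D .\tag{11}$$

*Step 3: the error terms.* The sum in $e_1$ equals
$$D\sum_{a,b\in A}|g_a|^2\langle u_a,u_b\rangle^2-(D+n-1)\sum_{a\in A}|g_a|^2 .$$
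By (10), both terms are $(1+o(1))nD(n+D)$. Hence $e_1=o(D^2)$.

Let $\Theta$ be symmetric, traceless and determined by $X_A$. As a function of $(u_b)_{b\notin A}$, the quantity $(\sum_{b\notin A}\langle Z_b,\Theta\rangle^2)^{1/2}$ is $2D\|\Theta\|_{\rm op}$-Lipschitz. Its mean is at most $\sqrt{2N}\|\Theta\|$. Except with probability $D^{-2n}$,
$$\sum_{b\notin A}\langle Z_b,\Theta\rangle^2\le CN\|\Theta\|^2+CD^2\log D\,\|\Theta\|_{\rm op}^2 .$$
For $\Theta=T_A$ the right side is $O(ND)$. For $\Theta=Z_A$ it is $O(ND^3)$, by (10) and (11). Since $|x_b|\le2D^{-2}|\langle Z_b,Z_A\rangle|$, we get $|x|^2\le CN/D$ and $|e_2|\le CN=o(D^2)$.

By (9), $\Psi_A$ differs from $\sum_a\zeta_aZ_a$ by $\widetilde O(D^{3/2})$. Hence $\|\Psi_A\|=o(D\sqrt N)$. As $\Psi_A$ is independent of $T_A$, concentration on $SO(D)$ and a union bound give
$$|e_3|\le C\sqrt{\log D}\,\|\Psi_A\|=o(D^2).$$

*Step 4: the main term.* Fix $\delta>0$. By (7), (10) and (11), every $A$ satisfies
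$$\|Z'\|\le(1+\delta)D\sqrt N,\qquad\|Z'\|_{\rm op}\le C\sqrt{ND}.\tag{12}$$
By (11), the inner product on the right of (8) is $\langle Z',R(X_A)\rangle+o(D^2)$.

Fix $A$, and condition on values of the other rows for which (12) holds. Put
$$H=-\lambda Z',\qquad\lambda=\frac{\sqrt{c\log D/v}}{(1+\delta)D\sqrt N}.$$
Then $H$ is admissible and $vD\|H\|^2\le n\log D$. Lemma 2(a) and Markov's inequality give
$$\mathbb P\big(D\langle H,R(X_A)\rangle\ge(2+\delta)n\log D\big)\le D^{-(1+\delta)n}e^{\widetilde O(\sqrt D)} .$$
A union bound shows that every $A$ satisfies
$$-\frac1c\langle Z',R(X_A)\rangle\le\frac{(2+\delta)\log D}{\lambda}=\Big(1+\frac\delta2\Big)(1+\delta)(1-c)D^2\sqrt{N/N_*}.$$
Insert this into (8) and let $\delta\to0$. ∎

## References

1. O. Lindenbaum and S. Steinerberger, Randomly aggregated least squares for support recovery, *Signal Processing* 180 (2021), 107858.
2. O. Lindenbaum and S. Steinerberger, Refined least squares for support recovery, arXiv:2103.10949.
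3. D. LeJeune, H. Javadi and R. Baraniuk, The implicit regularization of ordinary least squares ensembles, arXiv:1910.04743.
4. P. Patil, J.-H. Du and A. Kuchibhotla, Bagging in overparameterized learning: risk characterization and risk monotonization, arXiv:2210.11445.
5. J.-H. Du, P. Patil and A. Kuchibhotla, Subsample ridge ensembles: equivalences and generalized cross-validation, arXiv:2304.13016.
6. M. Wu and Q. Sun, Ensemble linear interpolators: the role of ensembling, arXiv:2309.03354.
7. M. Dereziński, M. Warmuth and D. Hsu, Unbiased estimators for random design regression, arXiv:1907.03411.
8. R. Gower and P. Richtárik, Randomized iterative methods for linear systems, arXiv:1506.03296.
9. G. Kutyniok, K. Okoudjou, F. Philipp and E. Tuley, Scalable frames, *Linear Algebra Appl.* 438 (2013).
10. D. Kane and I. Diakonikolas, A nearly tight bound for fitting an ellipsoid to Gaussian random points, COLT 2023.
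11. T. Misiakiewicz and G. Wen, The sharp SAT/UNSAT phase transition in random ellipsoid fitting, arXiv:2608.10184.
12. K. Khudiakova, J. Maas and F. Pedrotti, $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model, arXiv:2402.04151.
13. B. Derrida, Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B* 24 (1981).
14. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
15. R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.
16. N. Halko, P.-G. Martinsson and J. Tropp, Finding structure with randomness, *SIAM Review* 53 (2011).
17. H. Finner, A generalization of Hölder's inequality and some probability inequalities, *Ann. Probab.* 20 (1992).
18. W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* 19 (1948).
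19. G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, Springer, 1986.
20. J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
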